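# Three rounds provably suffice and two do not: limits on the $l_0$ cost of sensing arbitrary finite signal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$ cost of a sensing strategy is the number of non-zero coefficients it uses. Dutta and Grover showed that, for one-sparse signals in $\mathbb R^N$ and $\Theta(\log N)$ measurements, bisection lowers this cost from $\Theta(N\log N)$ to $O(N)$. We show that linear cost does not depend on sparsity, and we determine how many rounds it takes. Measurement vectors have norm at most one, and the noise is standard Gaussian. For every finite $\mathcal X\subset\mathbb R^N$, a randomized three-round strategy with $O(\log|\mathcal X|)$ measurements and cost $O(N)$ estimates any $x$ to within $O(\mathrm{dist}(x,\mathcal X)+\sqrt N)$, with probability at least $2/3$. Two rounds do not suffice. For sets of at most $N^7$ signals, $O(\log N)$ measurements and error $O(\sqrt N)$ on the set, the worst-case cost is $\Theta(N\log N)$ with one round, $N(\log\log\log N)^{1+o(1)}$ with two, and $\Theta(N)$ with three or more.

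## I. Introduction

Compressed sensing recovers a structured signal $x\in\mathbb R^N$ from a small number of noisy linear measurements
$$y=Ax+\varsigma z,\qquad z\sim\mathcal N(0,I). \tag{1}$$
If $x$ lies in a known finite set $\mathcal X$, a Gaussian matrix with $O(\log|\mathcal X|)$ rows is enough, whatever the set. Such a matrix is dense, and each non-zero entry is a multiplication or a pooling operation. Dutta and Grover [1] proposed counting these entries. For one-sparse signals and $\Theta(\log N)$ measurements, they showed that non-adaptive matrices need order $N\log N$ of them, while bisection needs $O(N)$.

Bisection works because excluding half of the hypotheses also excludes half of the coordinates. This fails for signals that are sparse in another basis or in a redundant dictionary, and for general codebooks. In this paper we prove that three rounds nevertheless give cost $O(N)$ for every finite set. We also construct a set for which two rounds require superlinear cost, and we match that lower bound up to a factor $\log\log\log\log N$.

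Earlier work on adaptive sensing mostly counts measurements or energy, for signals that are sparse in the measurement basis [2]–[6] or have structured supports [7]. Peng and Yang [8] count non-zero query settings against feedback rounds in a sparse exploration problem, and obtain an iterated-logarithm tradeoff. For arbitrary sets, the closest results we know concern sparse Johnson–Lindenstrauss maps. At constant distortion these use $O(\log|\mathcal X|)$ non-zeros per column [9], and some sets force columns of that weight [10]. Sparser maps exist for sets with flat difference vectors or other favourable geometry [11], [12]. Our upper bounds make no geometric assumption.

Several ingredients have precedents. Nakos and Song [13] use anti-concentration of random multipliers to avoid missing large coordinates. Reading known cells from a sparse random graph follows Price [14]. Our lower bound chooses a scale by pigeonhole, as in superconcentrator lower bounds [15], and shrinks a random instance by sampling, as in Newman's theorem [16].

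*Why should an arbitrary set be cheap to sense?* Split the coordinates into $\log|\mathcal X|$ blocks, take one Gaussian measurement of each, and fit by least squares. The fit can be badly wrong. However, an error $\lambda$ times the natural noise scale of a block escapes detection with probability about $1/\lambda$. A union bound over $\mathcal X$ therefore keeps the average of $\log\lambda$ over the blocks bounded. A second round can afford $\log\lambda$ non-zeros per coordinate, which certifies all but a $\lambda^{-2}$ fraction of each block. A third round can then afford $\lambda^2$ non-zeros on each remaining coordinate, and this is enough to finish.

## II. Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $A_i$ for the $i$-th column of $A$, and $\|A\|_{0,0}$ for its number of non-zero entries. The $j$-fold iterated logarithm is $\ln_j$, and $\phi$ is the standard Gaussian density.

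An *$r$-round strategy* observes (1) for $r$ successive matrices, with fresh noise, and outputs $\hat x$. Each matrix may depend on earlier observations and on internal randomness. Every row has norm at most one, as in [2], [3]. (The noisy result of [1] bounds column norms instead.) The *cost* is the sum of $\|A\|_{0,0}$ over the rounds. Bounds on the cost and on the number of measurements must hold for every outcome. Computation is not charged, and our strategies search over $\mathcal X$.

Measuring each coordinate once gives error about $\varsigma\sqrt N$, and this is the accuracy we aim for. Throughout, $H$ is an integer with $H\ge\max(16,\ln|\mathcal X|)$. Unless stated otherwise, $C$ and all implied constants are absolute. Other symbols are local to each proof.

## III. Main Results

Our first theorem holds for all finite sets and all inputs.

**Theorem 1.** *For every finite $\mathcal X\subset\mathbb R^N$ there is a three-round strategy with $O(H)$ measurements and cost $O(N)$ such that, for every $x\in\mathbb R^N$ and $\varsigma\ge0$, with probability at least $2/3$,*
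$$\|\hat x-x\|\le C\big(\mathrm{dist}(x,\mathcal X)+\varsigma\sqrt N\big).$$
*The strategy needs to know neither $\mathrm{dist}(x,\mathcal X)$ nor $\varsigma$.*

*Proof sketch:* The first round finds a box that nearly contains $x$. The second settles most coordinates on which the box is wide. The third samples each remaining coordinate at a rate proportional to its squared width.

The next theorem shows that three is the least possible number of rounds.

**Theorem 2.** *Let $\varsigma=1$, let $N$ be sufficiently large, and put $D=\lfloor10^{-5}\ln_3N/\ln_4N\rfloor$. There is a set $\mathcal X\subset\mathbb R^N$ with $|\mathcal X|\le N^7$ for which no two-round strategy with at most $D\ln N$ measurements and cost at most $DN$ achieves $\|\hat x-x\|\le D\sqrt N$ with probability at least $2/3$ for every $x\in\mathcal X$.*

*Proof sketch:* At most scales, the columns of a sparse matrix break into clusters of rows that the observer cannot link to one another. A spike can then be hidden, cluster by cluster, behind other spikes. The second round does not know where to spend its non-zeros, and a sphere-packing count shows that it fails.

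This lower bound is nearly attained.

**Theorem 3.** *Let $\varsigma=1$ and $H\le N^{1/4}$. There is a two-round strategy with $O(H)$ measurements and cost $O(N\ln\ln H)$ that achieves $\|\hat x-x\|\le C\sqrt N$ with probability at least $2/3$ for every $x\in\mathcal X$.*

*Proof sketch:* The first round sketches $O(\ln\ln H)$ nested partitions, each at cost $O(N)$. Decoding them in order produces a box that is narrow enough for one more round.

**Corollary.** *Fix sufficiently large constants $T$ and $C$, and let $\varsigma=1$. Let $L_r(N)$ be the least cost at which every $\mathcal X$ with $|\mathcal X|\le N^7$ admits an $r$-round strategy with at most $T\ln N$ measurements and error at most $C\sqrt N$, with probability at least $2/3$ for every $x\in\mathcal X$. Then*
$$L_1=\Theta(N\ln N),\qquad \Omega\Big(\frac{N\ln_3N}{\ln_4N}\Big)\le L_2\le O(N\ln_3N),\qquad L_r=\Theta(N)\quad(r\ge3).$$

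The one-round statement is the bound of [1] in our normalization.

## IV. Proofs of Theorems 1, 2 and 3

### A. Preliminary Results

For any row $a$ and any $b\ge\|a\|$, measuring $a/b$ and rescaling gives $\langle a,x\rangle+\varsigma bz$. Subtracting $\langle a,g\rangle$ gives the *residual* at $g$. We use two kinds of random rows $a_i=\beta_i\gamma_i$, with independent multipliers $\gamma_i$ and a *profile* $\beta$.

- A *fitting row* has standard Gaussian multipliers and $b=\|a\|$.
- A *test row* has multipliers uniform on $[-1,1]$ and $b=\|\beta\|$. Its noise is independent of its multipliers.

A row has *rates* $p\in(0,1]^N$ if $\beta_i=\eta_i/\sqrt{p_i}$, with independent $\eta_i\sim\mathrm{Bernoulli}(p_i)$. If a random matrix has expected cost at most $L$, we abort when its cost exceeds $100L$. This adds at most $0.01$ to the failure probability.

By Ball's cube slicing theorem [17], for uniform multipliers and any constant $c$,
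$$\Pr\Big(\Big|\sum_i\gamma_iv_i+c\Big|\le t\Big)\le\sqrt2\,t/\|v\|. \tag{2}$$

**Lemma 1.** *Let $|\mathcal Y|\le e^H$, and let $\sigma>0$ satisfy $\sigma^2\ge\mathrm{dist}(x,\mathcal Y)^2+\varsigma^2N$. Take $m=500H$ fitting rows at rates $p$, and let $g$ be the least-squares fit in $\mathcal Y$. Put $e=x-g$ and $\theta=440\sigma$. With probability at least $0.98$,*
$$\sum_i\min(e_i^2/\theta^2,\,p_i)<1/9.$$

*Proof.* Let $g^*\in\mathcal Y$ be nearest to $x$. Since $\mathbb E\|y-Ag^*\|^2\le m\sigma^2$, with probability at least $0.99$ we have
$$\|A(g-g^*)\|^2\le4\|y-Ag^*\|^2\le400m\sigma^2 .$$

Put $\vartheta=\theta/2$, and fix $v$ with $\sum_i\min(v_i^2/\vartheta^2,p_i)\ge1/10$. Choose $0\le u_i\le\min(v_i^2/\vartheta^2,p_i)$ with sum $1/10$, and let $V=\sum_i\eta_iu_i/p_i$. Then $\mathbb EV=0.1$ and $\mathbb EV^2\le0.11$. Each row therefore satisfies
$$\mathbb Ee^{-\langle a,v\rangle^2/2\vartheta^2}\le\mathbb E(1+V)^{-1/2}\le\mathbb E\big(1-V/2+3V^2/8\big)\le e^{-1/120}.$$
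Hence $\Pr(\|Av\|^2\le400m\sigma^2)\le e^{-m/240}\le e^{-2H}$. A union bound over $\mathcal Y$ shows that, with probability at least $0.98$, the vector $v=g-g^*$ has $\sum_i\min(v_i^2/\vartheta^2,p_i)<1/10$.

Finally, $e=w-v$ with $\|w\|\le\sigma$, and $\min(e_i^2/\theta^2,p_i)\le\min(v_i^2/\vartheta^2,p_i)+w_i^2/\vartheta^2$. Summing proves the lemma. ∎

**Lemma 2.** *Let $\mathcal B$ be a known box with half-widths $r_i\in[0,\infty]$. Suppose $\mathrm{dist}(x,\mathcal B)$, $\mathrm{dist}(x,\mathcal X)$ and $\varsigma\sqrt N$ are at most $\sigma$, and that $r_i\le\sigma\sqrt{p_i}$ whenever $p_i<1$. Then $500H$ fitting rows at rates $p$ give error $O(\sigma)$ with probability at least $0.98$. The estimator does not use $\sigma$.*

*Proof.* Let $\mathcal Y$ be the projection of $\mathcal X$ onto $\mathcal B$, so that $\mathrm{dist}(x,\mathcal Y)\le2\sigma$. Apply Lemma 1 with $3\sigma$, and let $T=\{i:e_i^2>\theta^2p_i\}$. Then $\|e_{T^c}\|\le\theta/3$.

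For $i\in T$ we have $p_i<1/9$, and so $|e_i|>4r_i$. Since the fit lies in $\mathcal B$, the distance from $x_i$ to the $i$-th side of $\mathcal B$ is at least $|e_i|/2$. Thus $\|e_T\|\le2\sigma$. ∎

The last lemma is a continuous form of the sparse sphere-packing count in [1].

**Lemma 3.** *For $G\ge1$ and $0<n\le M$, let $\mathcal U(n,G)=\{u\in\mathbb R^M:\|u\|_0\le n,\ \|u\|_1\le Gn\}$. Then*
$$\int\sup_{u\in\mathcal U(n,G)}\phi(y-u)\,dy\le(15GM/n)^n .$$

*Proof.* Put $\kappa=n/(2GM)$. Every $u\in\mathcal U(n,G)$ satisfies
$$1\le e^n\kappa^{-n}\prod_t\kappa^{\mathbf 1\{u_t\ne0\}}e^{-|u_t|/G}.$$
In one dimension, $\phi(y-u)e^{-|u|/G}\le e^{-|y|/G}$. The integral is therefore at most $e^n\kappa^{-n}(1+2G\kappa)^M\le(2e^2GM/n)^n$. ∎

### B. Three Rounds for Arbitrary Sets

*Proof of Theorem 1.* If $H>N$, measure every coordinate. Otherwise let $x^*\in\mathcal X$ be nearest to $x$, and put $w=x-x^*$. Take any $\sigma>0$ with $\sigma^2\ge\|w\|^2+\varsigma^2N$, and put $u=\sigma/\sqrt H$. These quantities appear only in the analysis.

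**Round 1.** Partition $[N]$ into $H$ blocks $P_b$ of size at most $2N/H$. A subscript $b$ on a vector denotes restriction to $P_b$. For each block take one fitting row and four test rows with profile $\mathbf 1_{P_b}$. Let $A$ consist of the fitting rows, and let $g_1$ be the least-squares fit in $\mathcal X$.

Define $\Phi(v)=\sum_b\ln(1+\|v_b\|^2/u^2)$. Then $\mathbb Ee^{-\|Av\|^2/2u^2}=e^{-\Phi(v)/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-H}$, every $v\in\mathcal X-x^*$ satisfies
$$\Phi(v)\le\|Av\|^2/u^2+4H .$$
Now take $v=g_1-x^*$. As in Lemma 1, $\|Av\|^2\le400\sigma^2$ with probability at least $0.99$. On these events $\Phi(v)\le404H$.

Put $e=x-g_1$, and let $\rho_b$ be the largest absolute residual at $g_1$ among the four test rows of $P_b$. If all $\rho_b$ vanish, then almost surely $x=g_1$, and we stop. Given $g_1$,
$$\mathbb E\rho_b^2\le8\|v_b\|^2+8\|w_b\|^2+4\varsigma^2|P_b|.$$
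Jensen's inequality gives $\mathbb E\sum_b\ln(1+\rho_b^2/u^2)\le8\Phi(v)+8H\le3240H$.

Let $C_1=324000$, and let the strategy compute $\rho>0$ from
$$\sum_b\ln\lambda_b=C_1H,\qquad\text{where }\lambda_b=1+\rho_b^2/\rho^2 .$$
By Markov's inequality, $\rho\le u$ with probability at least $0.99$.

Let $\mathcal B$ be the box centred at $g_1$ with half-width $\rho\lambda_b$ on $P_b$. When $\rho\le u$, this half-width is at least $\rho_b^2/u$. By (2), $\Pr(\rho_b^2<u\|e_b\|)\le4u^2/\|e_b\|^2$. Hence
$$\mathbb E\sum_b\|e_b\|^2\,\mathbf 1\{\|e_b\|>\rho_b^2/u\}\le4\sigma^2 .$$
Except with further probability $0.01$, we therefore have $\mathrm{dist}(x,\mathcal B)\le20\sigma$.

For $i\in P_b$ put $c_i=\min(H,\lambda_b^2)$. By construction, $\sum_i\ln c_i\le4C_1N$.

**Round 2.** Take $m=500H$ fitting rows and $m$ test rows at rates $p_i=(1+\ln c_i)/H$. The expected cost is $O(N)$. Let $g_2$ be the fit in $\mathcal X$, and now put $e=x-g_2$. With $\theta=440\sigma$ and $T=\{i:e_i^2>\theta^2p_i\}$, Lemma 1 gives
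$$\sum_{i\in T}p_i<1/9,\qquad|T|\le H,\qquad\|e_{T^c}\|^2\le\theta^2/9 .$$

For $t\ge0$, let $Q_i(t)$ count the test rows that contain $i$ and have absolute residual at most $t$ at $g_2$. Put $S(t)=\{i:Q_i(t)<mp_i/2\}$. Call $t$ *affordable* if deleting at most $H$ elements from $S(t)$ leaves a set with $\sum c_i\le N$. The strategy takes the least affordable $t$, aborting if there is none, and sets $\hat x_i=(g_2)_i$ outside $S(t)$.

Since $S(t)$ shrinks as $t$ grows, it suffices to show that $4\theta$ is affordable and that $\|e_{S(4\theta)^c}\|=O(\sigma)$. Write $Q_i=Q_i(4\theta)$.

Let $i\notin T$, and condition on a test row containing $i$. The row meets $T$ with probability less than $1/9$. With the terms from $T$ omitted, its residual has second moment at most
$$e_i^2/p_i+\theta^2/9+\varsigma^2(N+H)\le2\theta^2 .$$
The row is thus counted in $Q_i$ with probability at least $1-\frac19-\frac18>\frac34$. Chernoff's bound gives
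$$\Pr\big(i\in S(4\theta)\big)\le e^{-mp_i/24}\le e^{-20}/c_i .$$
Deleting $T$ and applying Markov's inequality shows that $4\theta$ is affordable with probability at least $0.99$.

Let $i\in T$. By (2), each row is counted in $Q_i$ with probability at most $p_i\kappa_i$, where $\kappa_i=4\sqrt2\,\theta\sqrt{p_i}/|e_i|$. Since $mp_i/2\ge2$,
$$\Pr(Q_i\ge mp_i/2)\le\frac{\mathbb E\,Q_i(Q_i-1)}{(mp_i)^2/8}\le8\kappa_i^2=\frac{256\,\theta^2p_i}{e_i^2}.$$
The expected energy of $e$ on $T\setminus S(4\theta)$ is therefore at most $256\theta^2/9$. So $\|e_{S(4\theta)^c}\|\le54\theta$ with probability at least $0.99$.

**Round 3.** Measure the deleted coordinates individually. Their expected squared error is at most $\varsigma^2H\le\sigma^2$.

On the rest of $S(t)$, apply Lemma 2 with the box $\mathcal B$, the rates $c_i/H$ and the bound $20\sigma$. Its hypothesis holds because $c_i<H$ implies $\rho\lambda_b\le\sigma\sqrt{c_i/H}$. By affordability, the expected cost is at most $500N$.

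The strategy uses at most $1506H$ measurements. The failure probabilities, including aborts, sum to less than $0.15$. If $\|w\|=\varsigma=0$, let $\sigma\downarrow0$. ∎

### C. Lower Bound for Two Rounds

*Proof of Theorem 2.* As $N\to\infty$, so does $D$. All $o(1)$ terms below are uniform over the scales and matrices considered.

**Normalization.** Put $M=2\lceil D\ln N\rceil$. Cut each first-round row into pieces with at most $\lceil2DN/M\rceil$ non-zeros, and normalize the pieces. This leaves at most $M$ rows and does not change the cost. The original observation can be simulated from the pieces, because their squared norms add up to at most one. Pad both rounds to $M$ rows with zero rows.

Write $x=\sqrt{N/M}\,\xi$, and multiply the matrices by $\sqrt{N/M}$. Both matrices now satisfy
$$\|A\|_{0,0}\le DN,\qquad\|A\|_F^2\le N. \tag{3}$$
The first is *admissible*, meaning that it satisfies (3) and has at most $3DN/M$ non-zeros per row. Success means $\|\hat\xi-\xi\|^2\le D^2M$.

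**Random signals.** Let $R=1000D$ and $s_\ell=2^{D^{10\ell}}$. The choice of $D$ ensures $s_{R+1}\le\ln N$. At scale $\ell\le R$ put
$$s=s_\ell,\qquad\mu=s^{D^4},\qquad\delta=\mu^{-D},\qquad k=M/s,\qquad d=10D.$$
Note that $s_{\ell+1}=\mu^{D^6}\le M$. Let $\xi$ be a sum of three independent families of spikes, all with independent uniform positions.

- The *background* has Poisson($k$) many spikes, with amplitudes uniform on $\Gamma=\delta\mathbb Z\cap[-\mu,\mu]$.
- The *covers* are Poisson($k$) many spikes, with amplitudes uniform on $[-2\mu,2\mu]$.
- The *targets* are $k'=\lceil M/\mu\rceil$ spikes of amplitude $\mu$. Target $h$ lies at $I_h=o_h+U_h \bmod N$. Here $o_h$ is uniform, and the offset $U_h$ is uniform on $[W]$, with $W=\lceil e^{\sqrt\mu}\rceil$.

Let $\omega$ denote all this data except the offsets $U$. Call $\omega$ *regular* if there are at most $4k$ non-target spikes, and the windows $o_h+[W]$ are disjoint and contain none of them. This has probability $1-o(1)$. Also, $W^{k'}\le N$.

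**Step 1: clusters and types.** Fix an admissible $A$, and write $\nu(F)=|F|/N$ for a set $F$ of columns. A column is *short* if it has at most $d$ non-zeros and squared norm at most $10$. At least 80% of the columns are short.

Join two rows in a graph $G_\ell$ if at least $N/(s_\ell M)$ short columns contain both. The *clusters* of a short column are the components of the subgraph induced on its support. They only merge as $\ell$ grows, so they change at most $d$ times. Hence at least 90% of the scales $\ell\le R$ are *good*: at least 70% of all columns are short and have the same clusters in $G_\ell$ and $G_{\ell+1}$. Fix a good scale, and let $\mathcal K$ be this set of columns.

The degrees of $G_\ell$ are at most $3Dds\le s^2$. Every connected set is covered by a walk of at most twice its size, so there are at most $Ms^{40D}$ possible clusters.

The *type* $\tau$ of a column on its cluster $S$ consists of $S$ and a vector $\bar A_\tau$. This vector is the restriction of the column to $S$, rounded towards zero to multiples of $\delta$. Each cluster has at most $(7/\delta)^d\le\mu^{11D^2}$ types.

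Let $F_S$ and $F_\tau$ be the sets of columns in $\mathcal K$ that have cluster $S$ and type $\tau$, respectively. Repeatedly delete from $\mathcal K$ any non-empty such set that violates
$$\nu(F_S)\ge s^{-41D}/M,\qquad\nu(F_\tau)\ge\mu^{-12D^2}/M. \tag{4}$$
This removes a fraction $o(1)$ of the columns, so $\nu(\mathcal K)\ge0.6$ at the end. From now on we consider only clusters and types that still occur.

Let $\tau$ have cluster $S$, and let $t\notin S$ be a row. If a column of $F_\tau$ contains $t$, then $t$ has no neighbour in $S$ in $G_{\ell+1}$. So fewer than $N/(s_{\ell+1}M)$ columns of $F_\tau$ contain $t$. By (4), for $J$ uniform in $F_\tau$ and $\beta=\mu^{-D^5}$,
$$\Pr(t\in\mathrm{supp}\,A_J)\le\beta,\qquad\Pr(J\in F_{\tau'})\le\beta\quad(\tau'\ne\tau). \tag{5}$$
The second bound follows from the first when the two clusters are disjoint. Otherwise $F_\tau\cap F_{\tau'}$ is empty.

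**Step 2: the other clusters of a column are invisible.** Let $Z$ be the noise plus the image of the background under $A$. We claim that, for $|\alpha|\le2\mu$ and $J$ uniform in $F_\tau$,
$$d_{TV}\big(Z+\alpha A_J,\ Z+\alpha\bar A_\tau\big)\le\mu^{-2}. \tag{6}$$

Let $\epsilon_h$ be the supremum of this distance over all types and all $|\alpha|\le2^h$. Let $P(J)$ be the set of types of $J$ other than $\tau$. Then $A_J$ is within $\delta\sqrt d$ of $\bar A_\tau+p_J$, where $p_J=\sum_{\tau'\in P(J)}\bar A_{\tau'}$. Because of the Gaussian noise, a shift of norm $\eta$ costs at most $\eta$ in total variation. We also use $d_{TV}\le\sqrt{\chi^2}$.

For $h=0$, let $J'$ be an independent copy of $J$. By (5), the $\chi^2$-divergence of $z+\alpha p_J$ from $z$ is
$$\mathbb Ee^{\alpha^2\langle p_J,p_{J'}\rangle}-1\le e^{10}d\beta .$$
Hence $\epsilon_0\le\mu^{2-D}$.

Now let $2\le2^h\le2\mu$, and round $\alpha/2$ towards zero to $\alpha'\in\Gamma$. Up to a shift of norm $\mu^{2-D}$, the vector $\alpha A_J$ equals $\alpha\bar A_\tau$ plus two copies of $\alpha'\bar A_{\tau'}$ for each $\tau'\in P(J)$. Given $J$, replace each of these at most $2d$ terms by $\alpha'A_{J_a}$, where the $J_a$ are independent and uniform in the corresponding sets $F_{\tau'}$. This costs at most $2d\,\epsilon_{h-1}$.

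The new terms are extra points planted in the background, which is a Poisson process on $[N]\times\Gamma$ of intensity $\lambda=k/(N|\Gamma|)$. Planting $n$ points at a site with count $\Pi$ has likelihood ratio $(\Pi)_n/\lambda^n$, where $(\Pi)_n$ is the falling factorial. Moreover,
$$\mathbb E\big[(\Pi)_n(\Pi)_{n'}\big]/\lambda^{n+n'}=\sum_r\binom nr\binom{n'}r r!\,\lambda^{-r}.$$
So the divergence of the planted process from the background is
$$\chi^2=\mathbb E\sum_{\pi\ne\emptyset}\ \prod_{(a,b)\in\pi}\frac{\mathbf 1\{J_a=J'_b\}}\lambda ,$$
where $\pi$ ranges over partial matchings between two independent copies of the planted list.

Given $J$ and $J'$, the factors in each product are independent. By (4), each has mean at most $|\Gamma|s\mu^{12D^2}\le\mu^{13D^2}$. By (5), this bound gains a factor $\beta$ when the two types differ. Again by (5), $P(J)$ and $P(J')$ intersect with probability at most $d\beta$. There are at most $(2d+1)^{2d}\le\mu$ matchings, so
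$$\chi^2\le\mu\cdot\mu^{26dD^2}(d+1)\beta\le\mu^{-2D}.$$

Thus $\epsilon_h\le2d\,\epsilon_{h-1}+2\mu^{2-D}$, which gives $\epsilon_h\le(2d+2)^h\mu^{2-D}$. Taking $2^h=2\mu$ proves (6).

**Step 3: many targets are hidden.** Give each cover an independent uniform mark in $[d]$. A cover at $j\in\mathcal K$ with mark $a$ *serves* the $a$-th cluster of $j$, if there is one. The covers serving different clusters form independent Poisson processes. Those serving $S$ have uniform positions in $F_S$, and their expected number is $k\nu(F_S)/d\in[s^{-42D},1]$.

For $i\in\mathcal K$, let $E_i$ be the event that, for every cluster $S$ of $i$:

1. exactly $d$ covers serve $S$;
2. their amplitudes lie in $[-\mu,\mu]$;
3. the type vector of $i$ on $S$ is a combination of their type vectors on $S$, with coefficients in $[-1,1]$.

Among any $d+1$ vectors in $\mathbb R^S$, all but at most $|S|$ are such combinations of the others. To see this, choose from them a basis of their span with maximal volume, and apply Cramer's rule. By exchangeability, for $i$ uniform in $F_S$, condition 3 fails with probability at most $|S|/(d+1)$, given condition 1. Since $\sum_S\nu(F_S)|S|\le D$,
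$$\frac1N\sum_{i\in\mathcal K}\Pr(E_i)\ge\Big(0.6-\frac D{d+1}\Big)\left(\frac{(s^{-42D}/2)^d}{e\,d!}\right)^{d}\ge\mu^{-1/10}.$$

The events $E_i$ and $E_{i'}$ are independent unless the two columns share a row. Hence $\nu\{i:E_i\text{ holds}\}$ has variance at most $3Dd/M=o(\mu^{-1/5})$. Call target $h$ *hidden* if $I_h\in\mathcal K$ and $E_{I_h}$ holds. By Chebyshev's inequality, with probability $1-o(1)$ at least $k'\mu^{-1/10}/2$ targets are hidden.

Let $Y$ be $Z$ plus the image of the covers. We claim that, for every measurable set $\mathcal A$,
$$\Pr(E_i,\ Y+\mu A_i\in\mathcal A)\le\Pr(Y\in\mathcal A)+\mu^{-1}. \tag{7}$$

Work on the event that condition 1 holds for all clusters of $i$. Form $Y'$ by replacing the column of each of these at most $d^2$ covers with its type vector on the cluster it serves. Condition on their types and amplitudes, and on all other covers. This determines $E_i$, and leaves their positions independent and uniform in the sets $F_\tau$. By (6), the conditional laws of $Y$ and $Y'$ are within $d^2\mu^{-2}$.

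Next, replace $\mu A_i$ by $\mu$ times the sum of its type vectors, at cost $\mu\delta\sqrt d$. Under condition 3, adding this vector to $Y'$ amounts to translating each of these amplitudes by at most $\mu$, by an amount determined by the types. The translation preserves measure and maps $[-\mu,\mu]$ into $[-2\mu,2\mu]$. So, with $E_i'$ the event that condition 1 holds for all clusters of $i$,
$$\Pr(E_i,\ Y+\mu A_i\in\mathcal A)\le\Pr(E_i',\ Y'\in\mathcal A)+d^2\mu^{-2}+\mu\delta\sqrt d .$$
Applying (6) once more, to return from $Y'$ to $Y$, proves (7).

Now let $B(y)\subset[N]$ be any measurable function of $y=A\xi+z$ with $|B(y)|\le N\mu^{-1/5}$. Condition on the targets other than $h$, apply (7), and average over $i$. This gives
$$\Pr\big(h\text{ is hidden},\ I_h\in B(y)\big)\le\mu^{-1/5}+\mu^{-1}.$$
By Markov's inequality, with probability $1-o(1)$ at most $k'\mu^{-1/10}/4$ hidden targets lie in $B(y)$. With $v=\lceil M\mu^{-5/4}\rceil$, we conclude that
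$$\Pr\big(\text{at least }2v\text{ targets lie outside }B(y)\big)=1-o(1). \tag{8}$$

**Step 4: one small set works for all matrices.** Let $\mathcal M$ be the set of admissible matrices with entries in $N^{-1}\mathbb Z$. Then $\ln(2^{N+1}|\mathcal M|)\le N^2$.

Put $\mathcal U=\mathcal U(M/\sqrt s,\mu)$. By (3), $\mathbb E\|A\xi\|_0\le3kD$ and $\mathbb E\|A\xi\|_1\le6k\mu\sqrt D$. So $A\xi\in\mathcal U$ with probability $1-o(1)$. By Lemma 3, the function $\psi(y)=\sup_{u\in\mathcal U}\phi(y-u)$ has
$$\int\psi\le(15\mu\sqrt s)^{M/\sqrt s}\le N .$$

For $A\in\mathcal M$, $B\subset[N]$ and $y\in\mathbb R^M$, define
$$f_{A,B,y}(\omega)=\mathbb E_U\big[\phi(y-A\xi)\,\mathbf 1\{\omega\text{ is regular},\ A\xi\in\mathcal U,\ \text{at least }2v\text{ targets lie outside }B\}\big].$$
This lies in $[0,\psi(y)]$. Draw $N^5$ independent copies of $\omega$, and let $\Delta(y)$ be the largest difference, over $A$ and $B$, between the sample mean and the true mean of $f_{A,B,y}$. Hoeffding's maximal inequality gives $\mathbb E\Delta(y)\le\psi(y)N^{-3/2}$. We may therefore fix a sample with $\int\Delta\le N^{-1/2}$.

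Substitute $B=B(y)$ and integrate over $y$. It follows that (8) still holds when $\omega$ is uniform among the regular samples. It holds simultaneously for every $A\in\mathcal M$ for which the scale is good, and for every function $B(\cdot)$ as above.

Let $\mathcal X$ consist of the signals $\sqrt{N/M}\,\xi$ obtained from all scales, all regular samples and all offsets. Then $|\mathcal X|\le RN^6\le N^7$.

**Step 5: the second round.** Choose the scale, the regular sample and the offsets uniformly, and fix the internal randomness of the strategy. Round its first matrix towards zero into $\mathcal M$. Since $\|\xi\|_1\le M^2$, this changes the success probability by $o(1)$. The scale is good with probability at least $0.9$, and we condition on a good scale.

Put $b=\mu^{1/4}$. Given the first-round observation $y$, let $B(y)$ be the set of columns that, in either round, have more than $b$ non-zeros or squared norm above $b$. By (3), $|B(y)|\le2(D+1)N/b\le N\mu^{-1/5}$. So (8) applies.

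Given $\omega$, guess each $U_h$ from the largest entry of $\hat\xi$ in its window. A wrong guess contributes at least $\mu^2/2$ to the squared error. Success therefore allows at most $2D^2M/\mu^2\le v$ wrong guesses. Together with the event in (8), it implies that some set $V$ of $v$ targets lies outside $B(y)$ and is guessed correctly.

Fix $\omega$, $V$ and the other offsets. On this event, the contribution of $V$ to each round lies in $\mathcal U(vb,\mu)$. The other spikes contribute a known vector, which in the second round is a function of $y$. Each pair of observations produces only one guess for the offsets in $V$.

Integrating over the second observation and then the first, Lemma 3 bounds the probability of the event by $W^{-v}(15\mu^2)^{2vb}$. There are at most $(ek'/v)^v\le\mu^v$ choices of $V$, and
$$\Big[\mu\,(15\mu^2)^{2\mu^{1/4}}e^{-\sqrt\mu}\Big]^v=o(1).$$
The overall success probability is thus at most $0.1+o(1)$. ∎

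### D. Upper Bound for Two Rounds

*Proof of Theorem 3.* Put $k=\lceil H/\ln\ln H\rceil$ and $u=440\sqrt{N/k}$. The first round includes the rows of Lemma 1 at rates $1/k$, with expected cost $O(N\ln\ln H)$. They give $g$ such that $e=x-g$ satisfies
$$\sum_iw_i\le k,\qquad w_i=\min(1,e_i^2/u^2).$$
Condition on $e$. The remaining first-round rows are independent of it, and we use their residuals at $g$.

**The sketch.** Let $q=50$, and let $n_0$ be a large absolute constant. In this proof $C$ does not depend on $n_0$. Define
$$m_\ell=\lfloor n_\ell^{1/2q}\rfloor,\qquad n_{\ell+1}=n_\ell m_\ell^q,\qquad K=2kn_0,\qquad t_{-1}=u,\qquad t_\ell=m_\ell^6t_{\ell-1}.$$
Then $n_\ell^{5/4}\le n_{\ell+1}\le n_\ell^{3/2}$ and $\ell+1\le m_\ell$. Let $L$ be the first index with $n_L\ge k$, so that $L=O(\ln\ln H)$. If $L=0$, then $H$ is bounded and Lemma 2 with all rates one suffices. Assume $L\ge1$.

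Place the coordinates independently and uniformly in $kn_0$ *cells* of level $0$. At each level $\ell<L$, give each coordinate a fresh uniform label $\omega_i\in[m_\ell]^q$. The labels split each cell into $m_\ell^q$ children, so there are $kn_\ell$ cells at level $\ell$.

At level $\ell$, make each cell an independent uniform edge between $10K$ left and $10K$ right vertices. Draw fresh multipliers $\gamma_{ih}$, uniform on $[-1,1]$, for $h\in[2q]$. Put $\omega_{i0}=1$. For each vertex $v$, each $0\le j\le q$ and each $h$, measure the row with entries $\gamma_{ih}\omega_{ij}$ on the cells incident to $v$. Use the noise scale $m_\ell\sqrt{N_v}$, where $N_v$ is the number of coordinates in those cells.

Each level uses $O(k)$ rows and has cost $O(N)$. All levels together use $O(H)$ rows.

**Decoding.** All cells of level $0$ are *active*. Consider level $\ell$, and write $m=m_\ell$. An active cell $c$ is *simple* if its component in the graph of active cells is a tree with at most $m$ edges.

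For a simple $c$, let $V_c$ be the vertex set of the side containing its left end when $c$ is removed. Add the residuals at the left vertices of $V_c$, and subtract those at the right vertices. All other active cells cancel, leaving
$$F_{jh}=\sum_{i\in c}\gamma_{ih}\omega_{ij}e_i+(\text{terms from inactive cells at }V_c)+\text{noise}.$$
A label $\omega$ *passes* if $|F_{jh}-\omega_jF_{0h}|\le t_\ell$ for all $j\ge1$ and all $h$.

If $c$ is simple and some label passes, only the child with the first such label becomes active. The rest of $c$ is then a *discarded piece*. In every other case all children of $c$ become active. We abort if more than $K$ cells are active. Expectations below are restricted to the event that we have not yet aborted.

**Discarded pieces are small.** For a fixed label $\omega$, let $W(\omega)$ be the energy of $e$ on the coordinates of $c$ with other labels. Some $j$ has $\sum_{i\in c}(\omega_{ij}-\omega_j)^2e_i^2\ge W(\omega)/q$. Applying (2) for each $h$ shows that $\omega$ passes with probability at most $(2qt_\ell^2/W(\omega))^q$. Summing over labels and cells, the energies $W$ of the pieces discarded at level $\ell$ satisfy
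$$\mathbb E\sum W^q\le K(2qm_\ell t_\ell^2)^q. \tag{9}$$

**Few cells stay active.** We bound the expected number of cells at level $\ell$ that keep all their children. Note that $m^{2q}\le n_\ell<k$. There are four cases.

*(a) Cells that are not simple.* The component of an active edge is dominated by a branching process with offspring law $\mathrm{Bin}(K,1/(5K))$, so its size has an exponential tail. Counting paths that leave the edge and close a cycle bounds the probability of a cycle by $C/K$. The expected number of non-simple cells is therefore at most $CKm^{-2q}$.

*(b) Cells whose energy outside their largest coordinate exceeds $u^2$.* Such a cell has $\sum_{i\ne i'\in c}w_iw_{i'}\ge1$. Their expected number is at most $k^2/(kn_\ell)\le Km^{-2q}$.

*(c) Simple cells near a loaded vertex.* Let $\Lambda_v$ be $N_v$ plus the energy of the inactive cells at $v$. Call $v$ *loaded* if $\Lambda_v>m^6t_{\ell-1}^2$. We use Rosenthal's inequality [18]: independent $X_i\ge0$ satisfy
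$$\mathbb E\Big(\sum X_i\Big)^q\le C\Big[\sum\mathbb EX_i^q+\Big(\sum\mathbb EX_i\Big)^q\Big].$$

Let $\Sigma$ be the sum of $W^q$ over all earlier pieces, plus the sum of $|c|^q$ over the cells of level $0$. It has at most $mK$ terms. By (9) and Rosenthal's inequality, $\mathbb E\Sigma\le CKm^{q+1}t_{\ell-1}^{2q}$.

Every inactive cell lies in a piece, every cell lies in a level-$0$ cell, and the endpoints at level $\ell$ are fresh. The inequalities of Rosenthal and Hölder thus give
$$\mathbb E\Lambda_v^q\le Cm^{q-1}\,\mathbb E\Sigma/K\le C(m^2t_{\ell-1}^2)^q .$$
So $v$ is loaded with probability at most $Cm^{-4q}$. Each vertex lies in $V_c$ for at most $m$ simple cells. The expected number of simple cells with a loaded vertex in $V_c$ is therefore at most $CKm^{1-4q}$.

*(d) All other cells.* Let $\omega$ be the label of the largest coordinate of $c$, or any label if $c$ is empty. Then $F_{jh}-\omega_jF_{0h}$ is sub-Gaussian, with variance proxy at most
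$$m^2u^2+2m^4\sum_{v\in V_c}\Lambda_v\le3m^{11}t_{\ell-1}^2=3t_\ell^2/m .$$
This label fails with probability at most $Ce^{-m/6}$.

Each cell that keeps all its children adds fewer than $m^q$ active cells. The expected total increase is thus at most $CK\sum_\ell m_\ell^{-q}$, which is below $K/200$ when $n_0$ is large. We start with $K/2$ active cells, so we abort with probability at most $0.01$.

**The second round.** Give each coordinate discarded at level $\ell$ the half-width $r_\ell=un_\ell^{1/4}$ and the rate $p_i=\sqrt{n_\ell}/k$. Then $r_\ell=440\sqrt{Np_i}$. Give the coordinates still active at level $L$ infinite width and rate one. Let $\mathcal B$ be the resulting box centred at $g$.

A piece of energy $W$ contributes at most $W\mathbf 1\{W>r_\ell^2\}\le W^q/r_\ell^{2q-2}$ to $\mathrm{dist}(x,\mathcal B)^2$. Since $t_\ell\le un_\ell^{9/q}$, inequality (9) gives
$$\mathbb E\,\mathrm{dist}(x,\mathcal B)^2\le CKu^2\sum_\ell n_\ell^{-6}=O(N).$$
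By Markov's inequality and Lemma 2, the second round achieves error $O(\sqrt N)$.

It remains to bound the cost. We have $kn_L\le k^{5/2}\le N^{5/8}$. By Chernoff's bound, with probability at least $0.99$ every cell of every level $\ell$ has at most $2N/(kn_\ell)$ coordinates. We abort otherwise. Then
$$\sum_ip_i\le\sum_{\ell<L}\frac{2KN}{kn_\ell}\cdot\frac{\sqrt{n_\ell}}k+\frac{2KN}{kn_L}=O(N/k).$$
The expected cost of the second round is $O(HN/k)=O(N\ln\ln H)$. The failure probabilities sum to less than $0.1$. ∎

### E. Comparison Across Numbers of Rounds

*Proof of Corollary.* Take $H=\lceil7\ln N\rceil$. The upper bounds follow from Lemma 2 with all rates one, from Theorem 3, and from Theorem 1. Theorem 2 gives the lower bound on $L_2$.

For the other lower bounds, let $x$ be uniform on the $N$ one-sparse vectors of amplitude $2C\sqrt N$. Success then identifies the support. Fix the internal randomness.

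If the run on the zero signal never touches coordinate $i$, the run on the signal supported at $i$ with the same noise is identical. A strategy of cost $L$ therefore succeeds with probability at most $(L+1)/N$. Hence $L_r=\Omega(N)$ for every $r$.

Finally, consider one round with $M=\lceil T\ln N\rceil$ rows and cost at most $\epsilon MN$. At least 80% of the columns have at most $10\epsilon M$ non-zeros and squared norm at most $10M/N$. For these columns, $Ax\in\mathcal U(10\epsilon M,2C/\epsilon)$. By Lemma 3, the success probability is at most
$$0.2+(3C/\epsilon^2)^{10\epsilon M}/N .$$
This is below $2/3$ for a small constant $\epsilon$ depending on $T$ and $C$. ∎

### F. Discussion on Other Signal Models

Take any dictionary of $P$ atoms, and let $\mathcal X$ consist of the combinations of at most $K\le P$ atoms with coefficients from an alphabet of size $Q$. Theorem 1 uses $O(K\ln(ePQ/K))$ measurements and cost $O(N)$, for every $K$ and with no coherence assumption. The bisection estimate in [1], for $K$-sparse signals in the standard basis, is $O(KN)$.

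For an infinite bounded model, Theorem 1 applies to an $\epsilon$-net. The number of measurements is then governed by the metric entropy, and the error is $O(\epsilon+\varsigma\sqrt N)$.

When $\varsigma=0$, the point of $\mathcal X$ closest to $\hat x$ is a constant-factor approximate nearest neighbour of $x$. It is found from $O(H)$ linear queries with a constant average number of non-zeros per coordinate.

## V. Conclusions

Every finite signal set can be sensed in three rounds with $O(\log|\mathcal X|)$ measurements and linear $l_0$ cost, and in general two rounds are not enough. We have not determined the two-round cost exactly: for sets of at most $N^7$ signals, a factor $\ln_4N$ separates our bounds. The lower bound is asymptotic, and its proof uses the measurement noise. Whether it holds for exact measurements of perturbed signals is left open.
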